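# Greedy Wireless Capacity by Counting Collisions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Goussevskaia, Halldórsson and Wattenhofer showed that one greedy pass over a set of wireless links finds a feasible subset whose size is within a constant factor of the largest possible. Their setting is the SINR model with uniform power, links in the plane that can each overcome the noise, and path-loss exponent $\alpha>2$. We give a short, self-contained proof of this theorem, for the same algorithm and threshold. The approximation ratio follows from one inequality about three links and one application of Cauchy–Schwarz. The optimal solution is not strengthened or dispersed, and no guards are chosen from it. The same count also reproves the constant ratio of Halldórsson and Mitra for length-monotone, sublinear powers in arbitrary metrics, with SINR threshold at least 1.

## I. Introduction

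How many wireless transmissions can take place at once? In the physical (SINR) model the answer is hard to compute exactly [1], but it can be approximated by a very plain rule: scan the links from shortest to longest, and keep a link if those already kept disturb it only slightly. Goussevskaia, Halldórsson and Wattenhofer [2] proved that, for uniform power in the plane with $\alpha>2$, this rule outputs a feasible set and loses only a constant factor.

The rule is much easier to state than it has been to analyze. In a conflict graph, a rejected vertex can be charged to one selected neighbor. In the physical model, a link may be rejected because of many distant senders, none of which matters alone. Earlier proofs respond by finding, for each selected link, members of the optimal solution that can stand in for it.

In this paper we keep the ordinary charging argument and make it fractional. Each rejected link spreads one unit of blame over the selected links that disturb it. Two links that blame the same sender must disturb each other. The links of a feasible set disturb each other very little, so their blame vectors are nearly orthogonal. Their number is therefore at most a constant times the dimension of these vectors, which is the number of selected links.

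## II. Related and Current Results

The theorem is Theorem 5.7 of [2], which builds on [3] and [4]. Its proof first passes to an optimum with a stronger signal and shows that this optimum is dispersed. It then applies the blue-dominant centers lemma, which picks guards in sectors around each selected sender. Feasibility is proved by packing discs into concentric rings.

Halldórsson and Mitra [5] extended the result to general metrics and to length-monotone, sublinear powers, using a variant of the algorithm. Their guards are a nearest sender and a nearest receiver. The proof uses signal strengthening, a separation lemma for pairs of links, an averaging step on the optimum, and a red-blue lemma with two halves.

A second route comes from Ásgeirsson and Mitra [6, Lemmas 8 and 11]; see also [7], [8]. One discards the half of the optimum that causes the most interference, and shows that any single sender has bounded total effect on the rest. The ratio then follows by double counting. The bound in [6] again rests on signal strengthening, the separation lemma, and a nearest sender and receiver.

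The most direct earlier argument that we know is due to Pei and Vullikanti [9, Lemma A.3]. They go through the selected links in turn, move the $b$ nearest remaining optimal senders into a bin for each, and then estimate the interference on a link left outside all bins. They obtain a bound of the same kind as our Lemma 5.2, so our contribution there is the proof and not the statement.

### A. Our Results

- We prove the theorem of [2] under its original assumptions: the plane, uniform power, $\alpha>2$, any $\beta>0$, and any noise level that each link can overcome alone (Theorem 5.3). The $O(\log n)$-approximation for scheduling follows (Theorem 5.4).
- The proof of the ratio constructs nothing inside the optimum. Guards, bins, signal strengthening, separation and the removal of heavy interferers are all replaced by a short count (Lemma 4.1), whose hypothesis is checked on three links at a time.
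- The same count reproves the theorem of [5] for directed links with length-monotone, sublinear powers, in any metric, with $\alpha>0$ and $\beta\ge1$ (Theorem 5.5). This extension is not needed for the main theorem.

Several ingredients are borrowed. Comparing a selected sender with a nearby optimal sender by the triangle inequality is the geometric idea behind the guards and bins above. The Cauchy–Schwarz step is the classical one behind Corrádi's lemma [10]. Our feasibility proof is the area argument of [2], shortened by ranking the senders instead of grouping them into rings. The passage to scheduling is the usual covering argument, also used in [2]. What is new, to our knowledge, is the use of blame vectors to bound the ratio.

## III. Notation and Model

The input is a set $L$ of $n$ links in the Euclidean plane. Link $v$ has a sender $s_v$ and a receiver $r_v\ne s_v$. We write $d_{wv}=d(s_w,r_v)$, so that $d_{vv}$ is the length of $v$. All senders use power $P$. A set $S\subseteq L$ is *feasible* if every $v\in S$ satisfies
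$$\frac{P/d_{vv}^\alpha}{N+\sum_{w\in S\setminus\{v\}}P/d_{wv}^\alpha}\ \ge\ \beta ,$$
where $\alpha>2$, $\beta>0$ and $N\ge0$. Subsets of feasible sets are feasible.

We assume that $P/d_{vv}^\alpha>\beta N$ for every link. This is implicit in the definition of affectance in [2], and a link that violates it cannot share a slot with any other.

*Single-Shot Scheduling* asks for a largest feasible set. *Scheduling* asks for a partition of $L$ into the fewest feasible sets, called slots.

*Definition 3.1:* The *radius* of a link $v$ is
$$\rho_v=\left(d_{vv}^{-\alpha}-\beta N/P\right)^{-1/\alpha}.$$
The *affectance* of $w\ne v$ on $v$ is $a_w(v)=(\rho_v/d_{wv})^\alpha$, taken to be infinite if $d_{wv}=0$. We put $a_v(v)=0$ and
$$a_S(v)=\sum_{w\in S}a_w(v),\qquad b(u,v)=a_u(v)+a_v(u).$$

This is the affectance of [2], with the noise factor absorbed into $\rho_v$. The following facts are immediate from the definitions.

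*Observation 3.2:*

1. A set $S$ is feasible if and only if $a_S(v)\le1/\beta$ for all $v\in S$.
2. We have $\rho_v\ge d_{vv}$, and $\rho_v$ is non-decreasing in $d_{vv}$.

## IV. A Property of Feasible Sets

Suppose that every link of a feasible set $F$ picks a random element of some set $S$. If $F$ is much larger than $S$, many pairs of links collide. The next lemma says that this is impossible when collisions must be paid for in affectance. It uses no geometry.

*Lemma 4.1:* Let $F$ be a feasible set, let $S$ be a finite set, and let $K>0$. Suppose that each $v\in F$ has a probability distribution $p_v$ on $S$, and that
$$\min\{p_u(w),p_v(w)\}\le K\,b(u,v)\tag{1}$$
for all $w\in S$ and all distinct $u,v\in F$. Then $|F|\le(1+4K/\beta)\,|S|$.

*Proof:* View the distributions as vectors in $\mathbb R^S$. Clearly $\langle p_v,p_v\rangle\le1$. For $u\ne v$, the inequality $xy\le(x+y)\min\{x,y\}$ and (1) give $\langle p_u,p_v\rangle\le2K\,b(u,v)$. By feasibility, the sum of $b(u,v)$ over ordered pairs of distinct links is $2\sum_{v\in F}a_F(v)\le2|F|/\beta$. The coordinates of $\sum_v p_v$ add up to $|F|$, so by Cauchy–Schwarz,
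$$|F|^2\ \le\ |S|\sum_{u,v\in F}\langle p_u,p_v\rangle\ \le\ |S|\left(|F|+\frac{4K|F|}{\beta}\right).\qquad∎$$

## V. Approximation Algorithms

Fix a constant $\tau$ with
$$\tau\ \ge\ 2+\left(\frac{10\,\alpha\beta}{\alpha-2}\right)^{1/\alpha}.\tag{2}$$
The choice made in [2] is $\tau=2+\max\{2,(73\beta\frac{\alpha-1}{\alpha-2})^{1/\alpha}\}$. It satisfies (2), because $73(\alpha-1)\ge10\alpha$.

> **Algorithm A** [2]. Start with $S=\emptyset$. Scan the links by non-decreasing length, breaking ties arbitrarily, and add $v$ to $S$ whenever $a_S(v)\le\tau^{-\alpha}$. Return $S$.

The test protects a link from those accepted before it. We first check that the later ones do little harm.

*Lemma 5.1:* The output $S$ of Algorithm A is feasible.

*Proof:* If $u$ is accepted before $w$, then $a_u(w)\le\tau^{-\alpha}$. Hence $d_{uw}\ge\tau\rho_w$, and so
$$d(s_u,s_w)\ge(\tau-1)\rho_w.\tag{3}$$
Fix $v\in S$ and let $\delta=(\tau-2)\rho_v$. The links accepted after $v$ have radius at least $\rho_v$. By (3), their senders are at distance at least $\delta$ from each other, and at least $(\tau-1)\rho_v-d_{vv}\ge\delta$ from $r_v$.

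Let $D_1\le D_2\le\cdots$ be the distances from these senders to $r_v$. The open discs of radius $\delta/2$ around the first $i$ of them are disjoint, and lie within distance $D_i+\delta/2\le3D_i/2$ of $r_v$. Comparing areas gives $i\delta^2\le9D_i^2$. Thus $(\delta/D_i)^2\le\min\{1,9/i\}$, and
$$\sum_i\left(\frac{\delta}{D_i}\right)^\alpha\le9+\int_9^\infty\left(\frac9x\right)^{\alpha/2}dx=\frac{9\alpha}{\alpha-2}.$$
The links accepted before $v$ contribute at most $\tau^{-\alpha}$ to $a_S(v)$. Therefore, by (2),
$$a_S(v)\le\tau^{-\alpha}+(\tau-2)^{-\alpha}\,\frac{9\alpha}{\alpha-2}\le(\tau-2)^{-\alpha}\,\frac{10\alpha}{\alpha-2}\le\frac1\beta.\qquad∎$$

### A. Performance analysis

Let $\kappa=2+4(2\tau+1)^\alpha/\beta$.

*Lemma 5.2:* If $S$ is the output of Algorithm A and $O\subseteq L$ is feasible, then $|O|\le\kappa|S|$.

*Proof:* Let $F=O\setminus S$. Every $v\in F$ was rejected, so $\tau^\alpha a_S(v)>1$. Hence there is a probability distribution $p_v$ on $S$ with
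$$p_v(w)\le\tau^\alpha a_w(v)\qquad\text{for all }w\in S.$$

To verify (1), take $w\in S$ and distinct $u,v\in F$, named so that $d(s_u,s_w)\le d(s_v,s_w)$. Then
$$d_{uv}\ \le\ d(s_u,s_w)+d_{wv}\ \le\ d(s_v,s_w)+d_{wv}\ \le\ d_{vv}+2d_{wv}.$$
Put $q=p_v(w)^{1/\alpha}$. We have $q\,d_{vv}\le\rho_v$ because $q\le1$, and $q\,d_{wv}\le\tau\rho_v$ by the choice of $p_v$. Thus $q\,d_{uv}\le(2\tau+1)\rho_v$, which says that
$$p_v(w)\le(2\tau+1)^\alpha a_u(v).$$
So (1) holds with $K=(2\tau+1)^\alpha$. Lemma 4.1 gives $|F|\le(\kappa-1)|S|$, and $|O|\le|F|+|S|$. ∎

Lemmas 5.1 and 5.2 together prove the main theorem.

*Theorem 5.3:* In the model of Section III, for every $\tau$ satisfying (2), Algorithm A is a $\kappa$-approximation for Single-Shot Scheduling. In particular, with the threshold of [2], its ratio is bounded by a constant depending only on $\alpha$ and $\beta$.

### B. Scheduling approximation

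*Theorem 5.4:* In the same setting, let $\psi$ be the optimal number of slots. Running Algorithm A repeatedly on the unscheduled links uses at most $1+\kappa\psi\ln n$ slots.

*Proof:* Among any $m$ unscheduled links, at least $m/\psi$ share a slot of an optimal schedule. The next run therefore schedules at least $m/(\kappa\psi)$ links. After $t$ runs at most $ne^{-t/(\kappa\psi)}$ links remain, and this is less than 1 once $t>\kappa\psi\ln n$. ∎

### C. Other powers and metrics

For a direct comparison with [5], we apply Lemma 4.1 in the setting of that paper. The links now lie in an arbitrary metric space, with $\alpha>0$ and $\beta\ge1$. Link $v$ has power $P_v$, where $P_v/d_{vv}^\alpha>\beta N$. The powers are *length-monotone* and *sublinear*: as a function of length, $P_v$ is non-decreasing and $P_v/d_{vv}^\alpha$ is non-increasing. For $w\ne v$ put
$$g_v=\frac1{P_v/d_{vv}^\alpha-\beta N},\qquad a_w(v)=\frac{P_w\,g_v}{d_{wv}^\alpha}.$$
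Then $g_v$ is non-decreasing in length, and $P_vg_v\ge d_{vv}^\alpha$. Item 1 of Observation 3.2 still characterizes feasibility, so Lemma 4.1 still holds.

> **Algorithm C** [5]. Start with $S=\emptyset$. Scan the links by non-decreasing length, and add $v$ to $S$ whenever $\sum_{w\in S}b(w,v)<1/(2\beta)$. Return $X=\{v\in S:a_S(v)\le1/\beta\}$.

*Theorem 5.5:* Under the assumptions of this subsection, Algorithm C is a $(4+32\cdot3^\alpha)$-approximation for Single-Shot Scheduling.

*Proof:* The set $X$ is feasible by definition. As in [5], the acceptance rule gives $\sum_{v\in S}a_S(v)\le|S|/(2\beta)$, and hence $|X|\ge|S|/2$.

Let $O$ be feasible and let $F=O\setminus S$. Each $v\in F$ was rejected, so it has a probability distribution $p_v(w)\le2\beta\,b(w,v)$ supported on the links of $S$ scanned before $v$. In checking (1) we may assume that $t=\min\{p_u(w),p_v(w)\}/(4\beta)$ is positive and that the scanning order is $w,u,v$. Note that $t\le1$, and that $b(w,u)$ and $b(w,v)$ are both at least $2t$.

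Put $Q=(P_ug_u/t)^{1/\alpha}$, so that $d_{ww}\le d_{uu}\le Q$. One of $a_w(u)$ and $a_u(w)$ is at least $t$, so by monotonicity $\min\{d_{wu},d_{uw}\}\le Q$. Hence $d(s_u,s_w)\le2Q$ and $d(r_u,r_w)\le2Q$. Likewise, one of $a_w(v)$ and $a_v(w)$ is at least $t$.

- If $a_w(v)\ge t$, then $d_{uv}\le2Q+d_{wv}\le3(P_ug_v/t)^{1/\alpha}$, so $a_u(v)\ge t/3^\alpha$.
- If $a_v(w)\ge t$, then $d_{vu}\le d_{vw}+2Q\le3(P_vg_u/t)^{1/\alpha}$, so $a_v(u)\ge t/3^\alpha$.

Thus (1) holds with $K=4\beta\,3^\alpha$. By Lemma 4.1,
$$|O|\le|F|+|S|\le(2+16\cdot3^\alpha)|S|\le(4+32\cdot3^\alpha)|X|.\qquad∎$$

## VI. Conclusions

The two halves of the theorem of [2] have separate causes. Feasibility is a packing fact, and it is the only place where the plane and $\alpha>2$ are used. The ratio needs only the triangle inequality and a bound on the *total* affectance inside the optimum, which is why the optimum requires no preparation. We have not tried to optimize the constants, and the argument does not remove the logarithmic factor for Scheduling.

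## References

[1] O. Goussevskaia, Y. A. Oswald and R. Wattenhofer, "Complexity in geometric SINR," in *Proc. MobiHoc*, 2007.

[2] O. Goussevskaia, M. M. Halldórsson and R. Wattenhofer, "Algorithms for wireless capacity," arXiv:1203.0536, 2012.

[3] O. Goussevskaia, M. M. Halldórsson, R. Wattenhofer and E. Welzl, "Capacity of arbitrary wireless networks," in *Proc. INFOCOM*, 2009.

[4] M. M. Halldórsson and R. Wattenhofer, "Wireless communication is in APX," in *Proc. ICALP*, 2009.

[5] M. M. Halldórsson and P. Mitra, "Wireless capacity with oblivious power in general metrics," in *Proc. SODA*, 2011; arXiv:1010.4249.

[6] E. I. Ásgeirsson and P. Mitra, "On a game theoretic approach to capacity maximization in wireless networks," in *Proc. INFOCOM*, 2011; arXiv:1008.1556.

[7] M. M. Halldórsson and P. Mitra, "Nearly optimal bounds for distributed wireless scheduling in the SINR model," in *Proc. ICALP*, 2011; arXiv:1104.5200.

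[8] T. Kesselheim, "Approximation algorithms for wireless link scheduling with flexible data rates," arXiv:1205.1331, 2012.

[9] G. Pei and A. K. S. Vullikanti, "Efficient algorithms for maximum link scheduling in distributed computing models with SINR constraints," arXiv:1208.0811, 2012.

[10] S. Jukna, *Extremal Combinatorics*, 2nd ed. Springer, 2011, ch. 2.
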